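\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand\cM{{\mathcal M}}
\newcommand\cO{{\mathcal O}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\cR{{\mathcal R}}
\newcommand\cT{{\mathcal T}}
\newcommand\cL{{\mathcal L}}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\ov{\overline}
\newcommand\ve{\varepsilon}
\newcommand\Er{\mathrm{Err}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}

\title{Non-parametric estimation in a martingale regression model.\\
Oracle inequalities and the limits of adaptation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic function is observed in continuous time in a martingale noise whose
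increments have variances bounded by those of a Brownian motion. This bound is
enough for Pinsker's minimax theorem. We ask whether it is enough for adaptation.
We prove a sharp oracle inequality whose remainder measures the concentration of
the signal on small sets, and we show that the order of this remainder is optimal.
This determines, up to constants, all risks that can be attained simultaneously on
Besov balls. No estimate adapts to two Sobolev ellipsoids of different smoothness,
whereas adaptation to the H\"older balls of smoothness $0<\beta\le\beta^*$ is
possible if and only if $\beta^*\le 3/2$.
\end{abstract}

\noindent{\sl Keywords}: Non-parametric regression; Model selection; Sharp oracle
inequality; Martingale noise; Robust risk; Price of adaptation.

\medskip
\noindent{\sl AMS Subject Classifications}: Primary: 62G08; Secondary: 62C20, 60G44.

\section{Introduction}\label{sec:In}

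Suppose that one observes the process
\begin{equation}\label{In.1}
\d y_t=S(t)\,\d t+\d\xi_t\,,\quad 0\le t\le n\,,\qquad y_0=\xi_0=0\,,
\end{equation}
where $n$ is an integer and the unknown $1$-periodic function $S$ belongs to
$\cL_2[0,1]$. Konev and Pergamenshchikov \cite{KP1} introduced this model with a
square integrable semimartingale $\xi$ whose integrals
$I_n(f)=\int_0^nf\,\d\xi$ satisfy, for all non-random $f\in\cL_2[0,n]$,
\begin{equation}\label{In.2}
\E I_n(f)=0\quad\mbox{and}\quad \E I_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\d t\,.
\end{equation}
We fix $\sigma^*>0$, denote by $\cQ_n$ the set of distributions of all such noises,
and let $\cM_n\subset\cQ_n$ consist of the distributions of martingales. For a
martingale, \eqref{In.2} just says that $\E(\xi_t-\xi_u)^2\le\sigma^*(t-u)$ for $u<t$.

The class $\cM_n$ contains the main example of \cite{KP1}, a Brownian motion plus a
centred compound Poisson process. It also contains processes of a different kind.
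Given a bounded Borel function $g$ and $c>0$, let $\tau$ be a random time with
\begin{equation}\label{In.3}
\P(\tau>t)=\frac1{H(t)}\,,\qquad H(t)=1+\frac1c\int_0^tg^2(v)\,\d v\,,
\end{equation}
and put
\begin{equation}\label{In.4}
\zeta_t=\int_0^{t\wedge\tau}g(v)\,\d v-\frac{cH(\tau)}{g(\tau)}\,\Chi_{\{\tau\le t\}}\,.
\end{equation}
Until its only jump this process looks exactly like the signal $g$. Nevertheless, by
Lemma~\ref{LA.2}, it is a martingale satisfying \eqref{In.2} with the constant $c$.

An estimate $\wh S$ is a Borel map from the Skorokhod space to $\cL_2[0,1]$. Writing
$\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $\cL_2[0,1]$,
we define its risk under the noise distribution $Q$ and its robust risk by
\begin{equation}\label{In.5}
\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2\,,\qquad
\cR^*(\wh S,S)=\sup_{Q\in\cM_n}\cR_Q(\wh S,S)\,.
\end{equation}

The risk of a linear estimate is largest over $\cQ_n$ when the noise is Brownian.
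Hence Pinsker's theorem \cite{Pi} on a known ellipsoid needs nothing beyond
\eqref{In.2}. In Gaussian noise one does not have to know the ellipsoid either,
thanks to sharp oracle inequalities such as those of Kneip \cite{Kn} and of Cavalier
and Tsybakov \cite{CT}. Konev and Pergamenshchikov \cite{KP1,KP2} obtained such an
inequality, and adaptive efficiency, for the model \eqref{In.1}. They imposed two
more conditions on the Fourier coefficients of the noise: ${\bf C}_1)$ makes their
variances nearly equal, and ${\bf C}_2)$ bounds the covariances of their squares.
These conditions were later verified for Ornstein--Uhlenbeck \cite{KP3}, L\'evy and
semi-Markov noises; see the survey \cite{PP}. Weak assumptions on the noise have also
been examined for a known function class. Marteau and Sapatinas \cite{MS} treat
signal detection. Li and Neykov \cite{LN} observe that their minimax rates in
i.i.d.\ regression can fail if the noise variance is bounded only unconditionally.

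We have not found a treatment of the following question: \emph{how much adaptation
is possible under \eqref{In.2} alone?} The obstacle is that \eqref{In.2} concerns
non-random integrands. The conditional variance of the noise may be concentrated
exactly where a data-driven integrand is large.

We answer this question up to constant factors. On the whole class $\cM_n$ we prove
an oracle inequality with leading factor close to one and a remainder of order
$$
\frac{\sigma^*D}{n}+\inf_{T}\ \sup_{|A|\le1/D}\int_A(S-T)^2\,\d t\,.
$$
Here the integer $D$ is chosen by the statistician, $T$ runs over the trigonometric
polynomials of degree at most $D$, and $|A|$ is the Lebesgue measure of
$A\subset[0,1]$. The process \eqref{In.4} shows that the trade-off between these two
terms cannot be avoided. As a result, if smoothness is measured in $\cL_p$ with
$p\ge2$, one can adapt to two values $\beta<\beta'$ if and only if
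$$
\beta'-\beta\le\Big(\frac12-\frac1p\Big)\Big(1+\frac1{2\beta}\Big)\,.
$$
Outside this window the loss is a power of $n$. The window is peculiar to
martingales with jumps. For continuous martingales the loss is at most logarithmic,
and for the class $\cQ_n$ no adaptation is possible for any $p$.

Several of our tools are borrowed. Sample splitting for aggregation is as in
Nemirovski \cite{Ne}, and selection by pairwise comparisons as in Birg\'e \cite{Bi}
and Goldenshluger \cite{Go}. Lemma~\ref{LA.1} is a continuous time form of a regret
bound for exponential weights \cite{CMS}; the use of such bounds as martingale
inequalities follows Rakhlin and Sridharan \cite{RS}. The lower bound has the
constrained risk form of Lepski \cite{Le} and of Brown and Low \cite{BL}. Martingales
that drift until a single jump are familiar from Chebyshev type inequalities such as
that of Dubins and Savage \cite{DS}.

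Section~\ref{sec:Mo} describes the procedure and states the results, which are proved
in Section~\ref{sec:Pr}. Three auxiliary lemmas are placed in the Appendix.

\section{Model selection}\label{sec:Mo}

Let $\phi_1=1$, $\phi_{2i}(t)=\sqrt2\cos(2\pi it)$ and
$\phi_{2i+1}(t)=\sqrt2\sin(2\pi it)$ for $i\ge1$. Put $\theta_j=(S,\phi_j)$, and let
$\cT_N$ be the span of $\phi_1,\dots,\phi_{2N+1}$. A \emph{weight sequence} is a
finitely supported sequence $\gamma=(\gamma(j))_{j\ge1}$ with values in $[0,1]$. We
write $|\gamma|^2=\sum_j\gamma^2(j)$. The weighted least squares estimates of
\cite{KP1} are
$$
\wh S_\gamma=\sum_{j\ge1}\gamma(j)\,\wh\theta_{j,n}\,\phi_j\,,\qquad
\wh\theta_{j,n}=\frac1n\int_0^n\phi_j(t)\,\d y_t\,.
$$
By \eqref{In.2}, in which equality holds for a Brownian noise,
\begin{equation}\label{Mo.1}
\cR^*(\wh S_\gamma,S)=\sum_{j\ge1}(1-\gamma(j))^2\theta_j^2+\frac{\sigma^*|\gamma|^2}{n}\,.
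\end{equation}

The procedure depends on a number $0<\rho\le1/8$, an integer $D\ge1$, a finite set
$\Gamma$ of weight sequences, and numbers $x_\gamma\ge0$ such that
$\sum_{\gamma\in\Gamma}e^{-x_\gamma}\le1$. We assume that $n\ge1/\rho$ and set
$$
m=\lfloor\rho n\rfloor\,,\qquad l=n-m\,,\qquad
\wt S_\gamma=\sum_{j\ge1}\gamma(j)\,\wh\theta_{j,l}\,\phi_j\,.
$$
Thus $\wt S_\gamma$ uses the first $l$ periods. The last $m$ periods serve to compare
the errors $\Er(\gamma)=\|\wt S_\gamma-S\|^2$.

To compare two errors one has to estimate $(h,S)$ for the random function
$h=\wt S_\gamma-\wt S_{\gamma'}$. Under \eqref{In.2} the integral of such a function
is controlled by its uniform norm, but not by $\|h\|$. We therefore clip it:
$$
h^\flat(t)=\max\big(-\sqrt D\,\|h\|\,,\ \min(h(t),\sqrt D\,\|h\|)\big)\,.
$$
The peaks $h-h^\flat$ are integrated against the pilot estimate $\ov S=\wt S_{\gamma^*}$
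with the de la Vall\'ee Poussin weights
$\gamma^*(j)=\min\big(1,(2-\lfloor j/2\rfloor/D)_+\big)$. This gives the estimate
\begin{equation}\label{Mo.2}
L(h)=\frac1m\int_l^nh^\flat(t)\,\d y_t+(h-h^\flat,\ov S)
\end{equation}
of $(h,S)$, and the estimate
$$
\Lambda(\gamma,\gamma')=\|\wt S_\gamma\|^2-\|\wt S_{\gamma'}\|^2
-2L(\wt S_\gamma-\wt S_{\gamma'})
$$
of $\Er(\gamma)-\Er(\gamma')$. The penalty is built from the quadratic variation
$[y]=[\xi]$:
$$
P(\gamma)=\frac{3(x_\gamma+2)^2D\,\wh\sigma}{\rho\,m}\,,\qquad
\wh\sigma=\frac{[y]_n-[y]_l}{m}\,.
$$
Finally, we introduce the cost function
$$
J(\gamma)=\max_{\gamma'\in\Gamma}\Big\{\Lambda(\gamma,\gamma')
-\rho\|\wt S_\gamma-\wt S_{\gamma'}\|^2-5P(\gamma')\Big\}+P(\gamma)
$$
and, with ties broken in a fixed order, the procedure
\begin{equation}\label{Mo.3}
\wh S_*=\wt S_{\wh\gamma}\,,\qquad
\wh\gamma=\mathop{\rm argmin}_{\gamma\in\Gamma}J(\gamma)\,.
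\end{equation}
It uses neither $Q$ nor $\sigma^*$. Indeed, the integrands are Lipschitz, so the
integrals can be computed by parts, and $[y]$ has a pathwise version common to all
semimartingale distributions \cite{Ka}.

The concentration of a signal on small sets will be measured by
\begin{equation}\label{Mo.4}
\Omega_D(S)=\inf_{T\in\cT_D}\omega_D^2(S-T)\,,\qquad
\omega_D(f)=\sup_{|A|\le1/D}\|f\,\Chi_A\|\,.
\end{equation}

\begin{theorem}\label{T1}
For every $Q\in\cM_n$ and every $S\in\cL_2[0,1]$, the procedure \eqref{Mo.3} satisfies
$$
\cR_Q(\wh S_*,S)\le\min_{\gamma\in\Gamma}\Big\{\frac{1+4\rho}{1-4\rho}\,
\cR_Q(\wt S_\gamma,S)+\frac{108\,\sigma^*D\,(x_\gamma+2)^2}{\rho^2\,n}\Big\}
+\frac{576}{\rho}\,\Omega_D(S)\,.
$$
Moreover, $\cR_Q(\wt S_\gamma,S)\le(1-\rho)^{-1}\cR^*(\wh S_\gamma,S)$.
\end{theorem}

\subsection{Specification of the weights}

A suitable choice of $\Gamma$ removes the numbers $x_\gamma$ from the inequality. Let
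$k=\lceil1/\rho\rceil$. For $\alpha=(i_1,\dots,i_k)$ with integer coordinates
$0\le i_a\le\lceil k\log_2n\rceil$, put
\begin{equation}\label{Mo.5}
\gamma_\alpha(j)=\frac1k\sum_{a=1}^k\Chi_{\{j\le D(1+1/k)^{i_a}\}}\,,\qquad
x_\alpha=\sum_{a=1}^k(i_a+1)\,.
\end{equation}
Then $\sum_\alpha e^{-x_\alpha}\le(e-1)^{-k}\le1$. Let $\Gamma$ be the set of all
$\gamma_\alpha$. A sequence that arises from several $\alpha$ receives the smallest
of the corresponding $x_\alpha$. We denote the resulting procedure by $\wh S^D_*$ and
compare it with the monotone oracle
$$
\cO_n(S)=\inf\big\{\cR^*(\wh S_\gamma,S):\ \gamma\mbox{ is non-increasing},\
\gamma(n+1)=0\big\}\,.
$$
This infimum includes the projection weights and the Pinsker weights used in \cite{KP1}.

\begin{theorem}\label{T2}
There is a constant $C_\rho$, depending only on $\rho$, such that for all
$n\ge1/\rho$, $D\ge1$ and $S\in\cL_2[0,1]$
\begin{equation}\label{Mo.6}
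\cR^*(\wh S^D_*,S)\le\frac{(1+4\rho)(1+\rho)^4}{(1-4\rho)(1-\rho)}\,\cO_n(S)
+C_\rho\Big(\frac{\sigma^*D}{n}+\Omega_D(S)\Big)\,.
\end{equation}
\end{theorem}

\subsection{A lower bound}

By \eqref{Mo.6}, the risk of $\wh S_*^D$ at $S=0$ is at most $C_\rho\sigma^*D/n$. The
next result says that an estimate with risk of this order at zero cannot recover
signals carried by sets much smaller than $1/D$, even in Gaussian noise. Let $w$ be a
standard Brownian motion, let $W$ be the distribution of $\sqrt{\sigma^*/2}\,w$, and
write $g_u=g(\cdot-u)$.

\begin{theorem}\label{T3}
Let $g$ be a bounded $1$-periodic Borel function such that
$|\{t\in[0,1]:g(t)\ne0\}|\le1/(8D)$. There is a distribution $Q\in\cM_n$, whose paths
have at most one jump, such that every estimate with $\cR_Q(\wh S,0)\le\sigma^*D/n$
satisfies
\begin{equation}\label{Mo.7}
\cR_Q(\wh S,0)+\sup_{0\le u\le1}\cR_W(\wh S,g_u)\ \ge\ \frac{\|g\|^2}{4}
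\ \ge\ \frac{\Omega_D(g)}{4}\,.
\end{equation}
\end{theorem}

When $\{g\ne0\}$ has measure exactly $1/(8D)$, the noise in the proof has the
covariance of $\sqrt{\sigma^*}\,w$. So condition ${\bf C}_1)$ of \cite{KP1} does not
exclude it.

\subsection{Adaptation on Besov balls}

Let $\|\cdot\|_p$ be the norm of $\cL_p[0,1]$ and let
$E_N(S)_p=\inf_{T\in\cT_N}\|S-T\|_p$. For $\beta,r>0$ and $1\le p,q\le\infty$, the
periodic Besov ball is
$$
B=B^\beta_{p,q}(r)=\Big\{S:\ \|S\|_p+
\big\|\big(2^{i\beta}E_{2^i}(S)_p\big)_{i\ge0}\big\|_{\ell_q}\le r\Big\}\,.
$$
Up to equivalence of norms, $p=q=2$ gives the Sobolev ellipsoids and $p=q=\infty$
the H\"older--Zygmund balls \cite{DL}. We put
$$
s=\beta+\frac12-\frac1p\,,\qquad b=\min(\beta,s)\,,
$$
and always assume that $s>0$. Define
\begin{equation}\label{Mo.8}
\psi_n(D)=n^{-2\beta/(2\beta+1)}+\frac Dn+D^{-2s}\,.
\end{equation}

\begin{theorem}\label{T4}
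Let $\rho=1/8$ and $n\ge8$. For each ball $B$ there are constants $c_0,C_0>0$,
depending only on $B$ and $\sigma^*$, with the following properties.
\begin{enumerate}
\item[(i)] For every $D\ge1$, \ $\sup_{S\in B}\cR^*(\wh S_*^D,S)\le C_0\,\psi_n(D)$.
\item[(ii)] Let $\wh S$ be any estimate with $\cR^*(\wh S,0)<\infty$, and let $D$ be
the least positive integer such that $\cR^*(\wh S,0)\le\sigma^*D/n$. Then
$\sup_{S\in B}\cR^*(\wh S,S)\ge c_0\,\psi_n(D)$.
\end{enumerate}
\end{theorem}

The integer $D$ in (ii) does not depend on the ball. Hence every estimate is matched,
up to constants, by one procedure $\wh S_*^D$ on all Besov balls at once.

Minimizing \eqref{Mo.8} over $D$ shows that the robust minimax risk on $B$ is of
order $n^{-2b/(2b+1)}$. For $p\ge2$ this is the Gaussian rate. For $p<2$ it is the
rate of linear estimates, so the gain of non-linear methods found in \cite{DJ}
disappears.

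We call a sequence of estimates \emph{adaptive} on a collection of balls if, on each
of them, its maximal robust risk is $O(n^{-2b/(2b+1)})$.

\begin{corollary}\label{C1}
An adaptive sequence exists on a collection of balls if and only if
\begin{equation}\label{Mo.9}
\sup\frac{b}{s(2b+1)}\le\inf\frac1{2b+1}\,,
\end{equation}
both extrema being taken over the collection. If all the balls have the same $p\ge2$,
this means that any two of their smoothness indices $\beta<\beta'$ satisfy
\begin{equation}\label{Mo.10}
\beta'-\beta\le\Big(\frac12-\frac1p\Big)\Big(1+\frac1{2\beta}\Big)\,.
\end{equation}
In particular, no sequence is adaptive on two Sobolev ellipsoids of different
smoothness. On the H\"older balls with $0<\beta\le\beta^*$ an adaptive sequence exists
if and only if $\beta^*\le3/2$, and then one can take $\wh S_*^D$ with
$D=\lceil n^{1/4}\rceil$.
\end{corollary}

Thus the adaptive efficiency proved in \cite{KP2} cannot be extended to $\cM_n$ by
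any procedure. The next theorem gives the best possible additive term in an oracle
inequality.

\begin{theorem}\label{T5}
For every ball $B$ and every $K>1$, the quantity
$$
n^{2s/(2s+1)}\ \inf_{\wh S}\ \sup_{S\in B}\Big(\cR^*(\wh S,S)-K\,\cO_n(S)\Big)
$$
lies between two positive constants for all sufficiently large $n$.
\end{theorem}

The optimal additive term is therefore negligible with respect to the minimax risk
exactly when $p>2$.

\subsection{Other classes of noise}

For general semimartingales the window \eqref{Mo.10} closes.

\begin{proposition}\label{P1}
If $\cM_n$ is replaced by $\cQ_n$ in \eqref{In.5}, then Theorem~\ref{T4} holds with
$D/n+D^{-2b}$ in place of $\psi_n(D)$ and with $\sum_{j\le D}\wh\theta_{j,n}\phi_j$
in place of $\wh S_*^D$. The minimax rates are unchanged, but no sequence is adaptive
on two balls with different values of $b$.
\end{proposition}

Without jumps, on the other hand, ordinary thresholding attains the rate
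$(\ln n/n)^{2b/(2b+1)}$ on every ball. We do not decide whether this logarithm is
needed.

\begin{proposition}\label{P2}
Let $n\ge2$, $t_n=8n^{-1}\sqrt{[y]_n\ln n}$ and
$\check S=\sum_{j\le n}\wh\theta_{j,n}\Chi_{\{|\wh\theta_{j,n}|>2t_n\}}\phi_j$.
If $Q\in\cM_n$ has continuous paths, then for all $1\le N\le n$
$$
\cR_Q(\check S,S)\le9\sum_{j>N}\theta_j^2+\frac{9\sigma^*(64N\ln n+171)}{n}\,.
$$
\end{proposition}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{T1}}

We have $m\ge\rho n/2$, $l\ge(1-\rho)n$ and $l\ge4m$. By \eqref{In.2},
$\wh\theta_{j,l}$ is unbiased and its variance is at most $\sigma^*/l$. Together
with \eqref{Mo.1}, this gives the last assertion of the theorem.

Let $h=\wt S_\gamma-\wt S_{\gamma'}$. Since $m$ is an integer, \eqref{In.1} and
\eqref{Mo.2} yield
\begin{equation}\label{Pr.1}
L(h)-(h,S)=\frac1m\int_l^nh^\flat\,\d\xi+(h-h^\flat,\ov S-S)\,.
\end{equation}
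By Chebyshev's inequality the set $A=\{|h|>\sqrt D\|h\|\}$ has measure at most $1/D$,
and $|h-h^\flat|\le|h|\Chi_A$. So the last term of \eqref{Pr.1} is at most
$\|h\|\,\omega_D(\ov S-S)$ in absolute value.

The functions $u_{\gamma,\gamma'}=h^\flat/(\sqrt D\|h\|)$, with $0/0=0$, are bounded
by one and determined by the path up to time $l$. Hence they are predictable on
$(l,n]$. We apply Lemma~\ref{LA.1} to this family, indexed by ordered pairs, with
$z_{\gamma,\gamma'}=x_\gamma+x_{\gamma'}$. Since
$u_{\gamma',\gamma}=-u_{\gamma,\gamma'}$, we obtain for all pairs simultaneously
$$
\Big|\int_l^nh^\flat\,\d\xi\Big|\le\sqrt D\,\|h\|
\Big(Z+(x_\gamma+x_{\gamma'}+3)\sqrt{m\wh\sigma}\Big)\,,
$$
where $\E Z^2\le m\,\E\wh\sigma=\E(\xi_n-\xi_l)^2\le\sigma^*m$. Put
$$
\Delta=\omega_D(\ov S-S)+\frac{\sqrt D\,Z}{m}\,,\qquad
\delta_\gamma=(x_\gamma+2)\sqrt{\frac{D\wh\sigma}{m}}\,.
$$
Then $|L(h)-(h,S)|\le\|h\|(\Delta+\delta_\gamma+\delta_{\gamma'})$ and
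$P(\gamma)=3\delta_\gamma^2/\rho$. The inequality $2uv\le\rho u^2+v^2/\rho$ now gives,
with $\Upsilon=3\Delta^2/\rho$,
\begin{equation}\label{Pr.2}
\big|\Lambda(\gamma,\gamma')-\Er(\gamma)+\Er(\gamma')\big|
\le\rho\|\wt S_\gamma-\wt S_{\gamma'}\|^2+\Upsilon+P(\gamma)+P(\gamma')\,.
\end{equation}

Let $\gamma_0$ be a (random) minimizer of $\Er(\gamma)+4P(\gamma)$ over $\Gamma$.
By \eqref{Pr.2},
$$
J(\gamma_0)\le\max_{\gamma'}\big\{\Er(\gamma_0)-\Er(\gamma')-4P(\gamma')\big\}
+\Upsilon+2P(\gamma_0)=\Upsilon-2P(\gamma_0)\,.
$$
Taking $\gamma'=\gamma_0$ in the definition of $J(\wh\gamma)$ and using \eqref{Pr.2}
again, we get
$$
J(\wh\gamma)\ge\Er(\wh\gamma)-\Er(\gamma_0)
-2\rho\|\wt S_{\wh\gamma}-\wt S_{\gamma_0}\|^2-\Upsilon-6P(\gamma_0)\,.
$$
Since $J(\wh\gamma)\le J(\gamma_0)$ and
$\|\wt S_{\wh\gamma}-\wt S_{\gamma_0}\|^2\le2\Er(\wh\gamma)+2\Er(\gamma_0)$, it
follows that
\begin{equation}\label{Pr.3}
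(1-4\rho)\,\Er(\wh\gamma)\le(1+4\rho)\min_{\gamma\in\Gamma}
\big\{\Er(\gamma)+4P(\gamma)\big\}+\frac{6\Delta^2}{\rho}\,.
\end{equation}

It remains to bound $\E\Delta^2$. The mean of $\ov S$ is the periodic convolution
$V*S$, where $V=2F_{2D}-F_D$ and $F_N$ is the Fej\'er kernel with multipliers
$(1-|i|/N)_+$. Thus $\|V\|_1\le3$, and $V*T=T$ for $T\in\cT_D$. On periodic functions
$\omega_D$ is a shift invariant norm dominated by $\|\cdot\|$. By Minkowski's
inequality, for every $T\in\cT_D$,
$$
\omega_D(S-V*S)=\omega_D\big((S-T)-V*(S-T)\big)\le4\,\omega_D(S-T)\,.
$$
Also $\E\|\ov S-V*S\|^2\le\sigma^*|\gamma^*|^2/l\le4\sigma^*D/l\le\sigma^*D/m$.
Therefore
$$
\E\Delta^2\le3\Big(16\,\Omega_D(S)+\frac{2\sigma^*D}{m}\Big)
\le48\,\Omega_D(S)+\frac{12\sigma^*D}{\rho n}\,.
$$
Moreover, $4\,\E P(\gamma)\le24(x_\gamma+2)^2\sigma^*D/(\rho^2n)$. We take
expectations in \eqref{Pr.3} and use the bounds $1-4\rho\ge1/2$,
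$(1+4\rho)/(1-4\rho)\le3$ and $144\le36(x_\gamma+2)^2$. This proves the theorem.
\qed

\subsection{Proof of Theorem~\ref{T2}}

Write $R(\gamma)$ for the right-hand side of \eqref{Mo.1}. If $i$ is the largest
coordinate of $\alpha$, then
$$
x_\alpha+2\le k(i+3)\qquad\mbox{and}\qquad
|\gamma_\alpha|^2\ge\frac{D(1+1/k)^i}{2k^2}\,.
$$
The second bound grows exponentially in $i$. Hence there is a constant $C'_\rho$ such
that $108\rho^{-2}D(x_\alpha+2)^2\le\rho|\gamma_\alpha|^2+C'_\rho D$ for all $\alpha$.
As $\sigma^*|\gamma_\alpha|^2/n\le R(\gamma_\alpha)$, Theorem~\ref{T1} gives
\begin{equation}\label{Pr.4}
\cR^*(\wh S_*^D,S)\le\frac{(1+4\rho)(1+\rho)}{(1-4\rho)(1-\rho)}
\min_\alpha R(\gamma_\alpha)+C'_\rho\frac{\sigma^*D}{n}+\frac{576}\rho\,\Omega_D(S)\,.
\end{equation}

Let $\gamma$ be non-increasing with $\gamma(n+1)=0$. For $1\le a\le k$, let $N_a\le n$
be the number of indices $j$ with $\gamma(j)\ge a/(k+1)$, and put
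$\ov\gamma(j)=k^{-1}\sum_a\Chi_{\{j\le N_a\}}$. If $\ov\gamma(j)=a/k$ with
$0\le a\le k$, then $a/(k+1)\le\gamma(j)\le(a+1)/(k+1)$. Consequently
$$
\ov\gamma\le(1+1/k)\,\gamma\qquad\mbox{and}\qquad1-\ov\gamma\le(1+1/k)(1-\gamma)\,,
$$
so that $R(\ov\gamma)\le(1+\rho)^2R(\gamma)$.

Next, let $i_a\ge0$ be the least integer with $N'_a:=D(1+1/k)^{i_a}\ge N_a$. Since
$(1+1/k)^k\ge2$, the index $\alpha=(i_1,\dots,i_k)$ is allowed in \eqref{Mo.5}. We
have $\ov\gamma\le\gamma_\alpha\le1$, so passing from $\ov\gamma$ to $\gamma_\alpha$
does not increase the bias. Also $N'_a\le D+(1+\rho)N_a$, and therefore
$$
|\gamma_\alpha|^2\le\frac1{k^2}\sum_{a,a'}\min(N'_a,N'_{a'})
\le D+\frac{1+\rho}{k^2}\sum_{a,a'}\min(N_a,N_{a'})=D+(1+\rho)|\ov\gamma|^2\,.
$$
Thus $R(\gamma_\alpha)\le(1+\rho)^3R(\gamma)+\sigma^*D/n$. Substitution in
\eqref{Pr.4} gives \eqref{Mo.6}.
\qed

\subsection{Proof of Theorem~\ref{T3}}

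Let $U$ be uniform on $[0,1]$. Given $U=u$, let $\zeta$ be the process \eqref{In.4}
built from $g_u$ and $c=4\sigma^*D$. With $w$ independent of $(U,\tau)$, let $Q$ be the
distribution of $\xi=\sqrt{\sigma^*/2}\,w+\zeta$.

By Lemma~\ref{LA.2}, $\xi$ is a martingale conditionally on $U$, and
$$
\E I_n^2(f)=\int_0^nf^2(t)\Big(\frac{\sigma^*}2+c\,\P(g(t-U)\ne0)\Big)\d t
\le\sigma^*\int_0^nf^2(t)\,\d t\,.
$$
Hence $\xi$ is a square integrable martingale and $Q\in\cM_n$.

By periodicity, the probability
\begin{equation}\label{Pr.5}
\pi_0=\P(\tau>n\,|\,U)=\Big(1+\frac{n\|g\|^2}{4\sigma^*D}\Big)^{-1}
\end{equation}
does not depend on $U$. If $S=0$ and $\tau>n$, then
$\d y_t=g_U(t)\,\d t+\sqrt{\sigma^*/2}\,\d w_t$ on the whole of $[0,n]$. Therefore
$$
\int_0^1\E_{W,g_u}\|\wh S\|^2\,\d u\le\frac{\cR_Q(\wh S,0)}{\pi_0}
\le\cR_Q(\wh S,0)+\frac{\|g\|^2}{4}\,,
$$
where the last step uses $\cR_Q(\wh S,0)\le\sigma^*D/n$. Combining this with
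$\|g\|^2/2\le\|\wh S\|^2+\|\wh S-g_u\|^2$ gives the first inequality in \eqref{Mo.7}.
The second follows by taking $T=0$ in \eqref{Mo.4}.
\qed

\subsection{Proofs of Theorem~\ref{T4} and Corollary~\ref{C1}}

Projection on the first $\lfloor n^{1/(2b+1)}\rfloor$ basis functions and
Lemma~\ref{LA.3}(a) show that $\cO_n(S)\le Cn^{-2b/(2b+1)}$ on $B$. By the same lemma
and Theorem~\ref{T2},
$$
\sup_{S\in B}\cR^*(\wh S_*^D,S)\le C\Big(n^{-2b/(2b+1)}+\frac Dn+D^{-2s}\Big)\,.
$$
If $b=\beta$, this is (i). If $b=s$, then (i) follows from
$n^{-2s/(2s+1)}\le\max(D/n,D^{-2s})$.

For (ii), let $R_B=\sup_{S\in B}\cR^*(\wh S,S)$. We bound each term of \eqref{Mo.8} by
a multiple of $R_B$.

The first term is the classical Gaussian bound. Take the functions $g^\ve$ of
Lemma~\ref{LA.3}(b) with $d=\lceil n^{1/(2\beta+1)}\rceil$ and the noise $W$. The
Kullback divergence between two distributions that differ in one sign is
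$4na_0^2d^{-2\beta-1}/\sigma^*\le4a_0^2/\sigma^*$. Assouad's lemma
\cite[Chapter 2]{Ts} then shows that $R_B$ is at least a constant times $d^{-2\beta}$.

If $D=1$, the second term does not exceed the first. If $D\ge2$, the minimality of $D$
gives $R_B\ge\cR^*(\wh S,0)>\sigma^*D/(2n)$.

For the third term, apply Theorem~\ref{T3} to the function $g$ of Lemma~\ref{LA.3}(b)
with $d=8D$. Zero and all shifts of $g$ belong to $B$, so
$2R_B\ge a_0^2(8D)^{-2s}/4$. This proves Theorem~\ref{T4}.

By this theorem, an adaptive sequence exists if and only if there are integers $D_n$
such that $\psi_n(D_n)=O(n^{-2b/(2b+1)})$ for each ball of the collection. This is
equivalent to
$$
D_n=O\big(n^{1/(2b+1)}\big)\qquad\mbox{and}\qquad n^{b/(s(2b+1))}=O(D_n)\,.
$$
These relations imply \eqref{Mo.9}. Conversely, they hold for
$D_n=\lceil n^\kappa\rceil$ with any $\kappa$ between the two sides of \eqref{Mo.9}.

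For $p\ge2$ we have $b=\beta$, and the inequality $2\beta'+1\le s(2\beta+1)/\beta$ is
\eqref{Mo.10}. For $p=\infty$, the expression on the left of \eqref{Mo.9} is
$2\beta/(2\beta+1)^2$, whose maximum $1/4$ is attained at $\beta=1/2$. Finally,
$1/(2\beta^*+1)\ge1/4$ if and only if $\beta^*\le3/2$.
\qed

\subsection{Proof of Theorem~\ref{T5}}

For the upper bound, choose $\rho$ so that the leading factor in \eqref{Mo.6} is at
most $K$, take $D=\lceil n^{1/(2s+1)}\rceil$, and use Lemma~\ref{LA.3}(a).

For the lower bound, let $D=\lceil\delta n^{1/(2s+1)}\rceil$, where $\delta>0$ will be
chosen below. Since $\cO_n(0)=0$, the point $S=0$ gives the required bound if
$\cR^*(\wh S,0)>\sigma^*D/n$. Otherwise take $g$ from Lemma~\ref{LA.3}(b) with $d=8D$.
By Theorem~\ref{T3},
$$
\sup_u\cR^*(\wh S,g_u)\ge\frac{\|g\|^2}4-\frac{\sigma^*D}{n}\,.
$$
Fix an integer $M\ge1$ with $K\|\varphi'\|^2\le(2\pi M)^2/8$. The space $\cT_{Md}$ has
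dimension at most $24MD$, which does not exceed $n$ for large $n$. Since
$\|g'\|=d\,\|\varphi'\|\,\|g\|$, projection on this space gives, for all $u$,
$$
K\cO_n(g_u)\le\frac{K\|g'\|^2}{(2\pi Md)^2}+\frac{24KM\sigma^*D}{n}
\le\frac{\|g\|^2}8+\frac{24KM\sigma^*D}{n}\,.
$$
Hence the supremum in the theorem is at least
$$
\frac{a_0^2(8D)^{-2s}}8-(1+24KM)\frac{\sigma^*D}{n}\,.
$$
For large $n$ we have $D/n\le(2\delta)^{2s+1}D^{-2s}$. For a sufficiently small fixed
$\delta$, the last display is therefore at least $a_0^2(8D)^{-2s}/16$, which is of
order $n^{-2s/(2s+1)}$.
\qed

\subsection{Proof of Proposition~\ref{P1}}

The upper bound follows from \eqref{In.2} and Lemma~\ref{LA.3}(a). Since
$\cM_n\subset\cQ_n$, the lower bounds of orders $D/n$ and $D^{-2s}$ are obtained as in
Theorem~\ref{T4}. It remains to prove a lower bound of order $D^{-2\beta}$.

Take the functions $g^\ve$ of Lemma~\ref{LA.3}(b) with $d=8D$ and independent
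symmetric signs. Define $\pi_0$ by \eqref{Pr.5}, with $\|g^\ve\|$ in place of $\|g\|$.
Let $\eta$ be a Bernoulli variable with mean $\pi_0$, and let $\ve$, $\eta$ and $w$ be
independent. The semimartingale
$$
\xi_t=\sqrt{\sigma^*/2}\,w_t+\eta\int_0^tg^\ve(v)\,\d v
$$
has centred integrals. The $d$ summands of $g^\ve$ are orthogonal in $\cL_2[0,n]$ and
have squared norms $n\|g^\ve\|^2/d$. By Bessel's inequality,
$$
\E I_n^2(f)\le\Big(\frac{\sigma^*}2+\frac{\pi_0\,n\|g^\ve\|^2}{8D}\Big)\int_0^nf^2\,\d t
\le\sigma^*\int_0^nf^2\,\d t\,.
$$
So the distribution $Q$ of $\xi$ belongs to $\cQ_n$. We repeat the end of the proof of
Theorem~\ref{T3}, with $\ve$ in place of $U$ and $\{\eta=1\}$ in place of
$\{\tau>n\}$. This gives
$\cR_Q(\wh S,0)+\max_\ve\cR_W(\wh S,g^\ve)\ge a_0^2(8D)^{-2\beta}/4$, as required.

Finally, $D/n+D^{-2b}=O(n^{-2b/(2b+1)})$ forces $D$ to be of order $n^{1/(2b+1)}$.
This can hold for only one value of $b$.
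\qed

\subsection{Proof of Proposition~\ref{P2}}

Let $e_j=\wh\theta_{j,n}-\theta_j$ for $j\le n$. The error of $\check S$ in the $j$th
coordinate is at most $3\min(|\theta_j|,t_n)$ if $|e_j|\le t_n$, and at most $3|e_j|$
otherwise. Since $\E t_n^2\le64\sigma^*\ln n/n$, it suffices to prove that
\begin{equation}\label{Pr.6}
\E M_n^2\,\Chi_{\{|M_n|>nt_n\}}\le171\sigma^*\,,\qquad\mbox{where}\quad
M_t=\int_0^t\phi_j\,\d\xi\,.
\end{equation}
We use Burkholder's good-$\lambda$ argument \cite{Bu}. Let $M^*=\sup_{t\le n}|M_t|$.
The exponential inequality for continuous martingales, applied after the first time
at which $|M|$ equals $x$, gives
$$
\P(|M_n|>2x\,,\ [M]_n\le v)\le2e^{-x^2/(2v)}\,\P(M^*\ge x)\,.
$$
If $nt_n<|M_n|\le4x$, then $[M]_n\le2[\xi]_n\le x^2/(2\ln n)$. Summing over the events
$\{2x<|M_n|\le4x\}$ with $x=2^i$, $i\in\mathbb Z$, we bound the expectation in
\eqref{Pr.6} by
$$
\frac{32}{n}\sum_{i\in\mathbb Z}4^i\,\P(M^*\ge2^i)\le\frac{128}{3n}\,\E(M^*)^2\,.
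$$
By Doob's inequality $\E(M^*)^2\le4\sigma^*n$, and \eqref{Pr.6} follows.
\qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{A bound for a family of stochastic integrals}

In the next lemma the numbers $z_a$ multiply only the quadratic variation, which is
observed. This allows them to be absorbed in the penalty, and it is why no logarithm
appears in Theorems~\ref{T2} and \ref{T4}.

\begin{lemma}\label{LA.1}
Let $\xi$ be a square integrable martingale and let $X=[\xi]_n-[\xi]_l$. Let $(u_a)$
be a finite family of predictable processes with $|u_a|\le1$, and suppose that
$\sum_ae^{-z_a}\le1$. Then
$$
Z=\max_a\Big(\int_l^nu_a\,\d\xi-(z_a+3)\sqrt X\Big)_+
$$
satisfies $\E Z^2\le\E X$.
\end{lemma}

\begin{proof}
Choose a probability vector $(\pi_a)$ with $\pi_a\ge e^{-z_a}$. For $\mu,v>0$ set
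$$
F(x,\mu)=\mu\ln\sum_a\pi_ae^{x_a/\mu}\,,\qquad G(x,v)=F(x,\sqrt v)-3\sqrt v\,.
$$
By Jensen's inequality, $F$ is non-increasing in $\mu$. Its gradient $\nabla F$ in $x$
is a probability vector. Its second derivative in a direction $\delta$ equals the
variance of $\delta$ under this vector divided by $\mu$, so it is at most
$|\delta|_\infty^2/\mu$. Hence, if $|\delta|_\infty\le\eta$,
\begin{align*}
F(x+\delta,\mu)-F(x,\mu)-\nabla F(x,\mu)\cdot\delta
&\le\min\Big(\frac{\eta^2}{2\mu}\,,\,2\eta\Big)\le\frac{3\eta^2}{2\mu+\eta}\\
&\le3\big(\sqrt{\mu^2+\eta^2}-\mu\big)\,.
\end{align*}
For the second inequality, consider the cases $\eta\le4\mu$ and $\eta>4\mu$. By the
monotonicity in $\mu$, it follows that
\begin{equation}\label{A.1}
G(x+\delta,v+\eta^2)-G(x,v)-\nabla G(x,v)\cdot\delta\le0\,.
\end{equation}

Fix $\ve>0$. Let $M_t$ be the vector with coordinates $\int_l^tu_a\,\d\xi$, and let
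$v_t=\ve+[\xi]_t-[\xi]_l$. We apply It\^o's formula to $G(M_t,v_t)$. The jump
corrections are non-positive by \eqref{A.1} with $\eta=|\Delta\xi_t|$. The coefficient
of $\d[\xi]^c_t$ is at most $(1-3)/(2\sqrt{v_{t-}})<0$. Since $G(0,\ve)<0$, we obtain
$$
G(M_n,v_n)\le Z_\ve:=\int_l^n\nabla G(M_{t-},v_{t-})\cdot u(t)\,\d\xi_t\,.
$$
The integrand is bounded by one, so $\E Z_\ve^2\le\E X$. On the other hand,
$G(x,v)\ge x_a-(z_a+3)\sqrt v$ for every $a$. Therefore
$$
\max_a\Big(\int_l^nu_a\,\d\xi-(z_a+3)\sqrt{\ve+X}\Big)_+\le|Z_\ve|\,,
$$
and monotone convergence as $\ve\downarrow0$ completes the proof.
\end{proof}

\subsection{Properties of the process \eqref{In.4}}

\begin{lemma}\label{LA.2}
The process $\zeta$ is a square integrable martingale on $[0,n]$, and for every
non-random $f\in\cL_2[0,n]$
$$
\E\Big(\int_0^nf\,\d\zeta\Big)^2=c\int_0^nf^2(t)\,\Chi_{\{g(t)\ne0\}}\,\d t\,.
$$
\end{lemma}

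\begin{proof}
By \eqref{In.3}, $\tau$ has the hazard rate $\lambda=g^2/(cH)$. In particular,
$g(\tau)\ne0$ almost surely on $\{\tau\le n\}$. The process
$Y_t=\Chi_{\{\tau\le t\}}-\int_0^{t\wedge\tau}\lambda\,\d v$ is a martingale with
$\langle Y\rangle_t=\int_0^{t\wedge\tau}\lambda\,\d v$. Put $\kappa=cH/g$ where
$g\ne0$, and $\kappa=0$ elsewhere. Then $\kappa\lambda=g$, so
$\zeta_t=-\int_0^t\kappa\,\d Y$. Moreover,
$$
\E\int_0^nf^2\kappa^2\,\d\langle Y\rangle=\int_0^n\frac{f^2\kappa^2\lambda}{H}\,\d t
=c\int_0^nf^2\,\Chi_{\{g\ne0\}}\,\d t\,.
$$
With $f=1$ this proves the first assertion. The second is then It\^o's isometry.
\end{proof}

\subsection{Properties of the Besov balls}

Fix a function $\varphi\in C^\infty(\mathbb R)$ that vanishes outside $(0,1)$ and
satisfies $\|\varphi\|=1$. We use two classical inequalities \cite{DL}. Jackson's
inequality states that $E_N(f)_p\le C_\nu N^{-\nu}\|f^{(\nu)}\|_p$ for smooth periodic
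$f$. Nikol'skii's inequality states that $\|T\|\le CN^{1/p-1/2}\|T\|_p$ for
$T\in\cT_N$ and $p\le2$.

\begin{lemma}\label{LA.3}
For each ball $B$ there are constants $C,a_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $S\in B$ and $N\ge1$, one has $\sum_{j>N}\theta_j^2\le CN^{-2b}$ and
$\Omega_N(S)\le CN^{-2s}$.
\item[(b)] For every integer $d\ge1$ and all $\ve\in\{-1,1\}^d$, the ball contains all
shifts of the periodic functions defined on $[0,1]$ by
$$
g(t)=a_0d^{1/p-\beta}\varphi(td)\,,\qquad
g^\ve(t)=a_0d^{-\beta}\sum_{i=1}^d\ve_i\,\varphi(td-i+1)\,.
$$
Their norms are $\|g\|=a_0d^{-s}$ and $\|g^\ve\|=a_0d^{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $B$ we have $\|S\|_p\le r$ and $E_N(S)_p\le r2^\beta N^{-\beta}$. Let $p\ge2$.
Then the first bound follows from $\|\cdot\|\le\|\cdot\|_p$. The second follows from
H\"older's inequality in the form $\omega_N(f)\le N^{1/p-1/2}\|f\|_p$.

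Let $p<2$, and let $T_i\in\cT_{2^i}$ be best approximations to $S$ in $\cL_p$.
Nikol'skii's inequality gives $\|T_0\|\le C$ and $\|T_{i+1}-T_i\|\le C2^{-is}$. Hence
$\|S\|\le C$ and $E_N(S)_2\le CN^{-s}$. Both bounds follow, because $b=s$ and
$\omega_N\le\|\cdot\|$.

(b) The norms are computed directly. Let $f$ be one of these functions, and fix an
integer $\nu>\beta$. Then $\|f\|_p\le Ca_0d^{-\beta}$ and
$\|f^{(\nu)}\|_p\le Ca_0d^{\nu-\beta}$. By Jackson's inequality,
$$
\|f\|_p+\sum_{i\ge0}2^{i\beta}E_{2^i}(f)_p
\le Ca_0\Big(1+\sum_{i\ge0}\min\big((2^i/d)^\beta,(2^i/d)^{\beta-\nu}\big)\Big)
\le C'a_0\,,
$$
where $C'$ does not depend on $d$. The left-hand side is shift invariant and dominates
the norm defining $B$ for every $q$. It remains to take $a_0=r/C'$.
\end{proof}

\end{document}
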